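# Safe Online Convex Optimization with Limited Randomness: When $T^{2/3}$ Regret Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization under unknown linear constraints that are measured with noise and must hold at every time step. Chaudhary and Kalathil obtained $\tilde O(T^{2/3})$ regret for this problem, and later algorithms reached $\tilde O(\sqrt T)$ by drawing their actions at random. We show that the randomness is necessary, and we determine how much is needed. In dimension $d$, against an adversary that sees past actions and measurements, the minimax regret of algorithms that use $B$ bits of randomness is

$$\tilde\Theta\Big(\min\Big\{T,\ (dT)^{2/3},\ d\sqrt T+d^{3/2}T/\sqrt B\Big\}\Big).$$

We also obtain the optimal dependence on the safety gap of the baseline action. In particular, the exponent $2/3$ is optimal for deterministic algorithms. It is optimal for all algorithms if the cost may depend on the current action. Finally, we show that the $\tilde O(d^{3/2}\sqrt T)$ bound for the efficient algorithm of Hutchinson, Chen and Alizadeh is tight, even against an adversary that sees only past actions.

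## 1 Introduction

In online convex optimization (OCO), a decision maker repeatedly picks a point of a convex set and pays a convex cost chosen by an adversary. When the feasible set is known, there is no need to keep the action secret. Projected gradient descent is deterministic, and its $O(\sqrt T)$ regret bound holds even if each cost is chosen after the action is seen (Zinkevich, 2003). This is useful when costs respond to decisions, as prices do, or when a controller must be reproducible from its logs.

In many applications the feasible set depends on parameters that have to be learned during operation. Chaudhary and Kalathil (2022) modeled this by linear constraints with an unknown matrix, noisy constraint measurements, and one known safe action. Their SO-PGD algorithm explores near that action and then runs gradient descent on a conservative estimate of the safe set. With high probability it is always safe and has regret $\tilde O(T^{2/3})$. They asked whether this rate can be improved without further assumptions.

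Hutchinson, Chen and Alizadeh (2024) improved it to $\tilde O(\sqrt T)$. However, the two guarantees cover different adversaries. The analysis of SO-PGD holds for all cost sequences simultaneously, including those that react to the current action. The $\sqrt T$ analysis requires that the action be drawn at random and that the cost not depend on the outcome of the draw.

In this paper, we show that this difference is unavoidable. To learn the orientation of a constraint, an algorithm has to move along its boundary. An adversary that can predict these moves can charge for them at no expense to the comparator. We turn this observation into a lower bound in terms of the entropy of the actions, and we match the bound for every amount of entropy.

### 1.1 Related Work

**Safe OCO:** Chang et al. (2023) extended the $T^{2/3}$ result to distributed problems. The OSOCO algorithm of Hutchinson et al. (2024) draws a point from an optimistic set and scales it into a conservative set. Its regret is $\tilde O(d\sqrt T)$ with exponential weights. Its efficient version draws one of $2d$ candidates per step and has regret $\tilde O(d^{3/2}\sqrt T)$. Sridharan and Yoo (2024) concurrently obtained $\sqrt T$ regret for linear costs by a similar scaling. Our upper bounds build on SO-PGD and on this scaling.

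**Lower Bounds:** The lower bounds that we know for safe learning with linear constraints grow as $\sqrt T$ (Pacchiano et al., 2021; Gangrade et al., 2024). Our use of a Gaussian prior follows the $\Omega(d\sqrt T)$ bound for linear bandits of Rusmevichientong and Tsitsiklis (2010), and the $d\sqrt T$ term in our rate is the analogue of their result. The exponent $2/3$ is familiar from partial monitoring, where informative actions can be costly (Cesa-Bianchi et al., 2006). Agarwal et al. (2010) observed that one-point bandit feedback on the *costs* allows no sublinear regret against an adversary that sees the current action. In our lower bound the costs are fully revealed, and only a fixed vector is hidden.

**Games with Limited Randomness:** A player with little entropy can be predicted and exploited in a repeated zero-sum game (Neyman and Okada, 2000; Budinich and Fortnow, 2011; Hubáček et al., 2015). We take our way of counting randomness from this literature. The difficulty in our setting is that randomizing never lowers a convex cost. The adversary must instead use its predictions to limit what can be learned about the constraint.

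### 1.2 Main Contributions

Let $\rho$ be the ratio of the noise level to the safety gap of the baseline action. For $\rho\ge d^{-1/2}$ and $T\ge(\rho d)^2$, we prove the following rates against an adversary that sees past actions and measurements. Each is tight up to logarithmic factors.

| Bits of randomness | Minimax regret |
|---|---|
| $0\le B\le d(\rho dT)^{2/3}$ | $(\rho dT)^{2/3}$ |
| $d(\rho dT)^{2/3}\le B\le dT$ | $\rho d^{3/2}T/\sqrt B$ |
| $B\ge dT$ | $\rho d\sqrt T$ |

If the adversary sees the current action, the first row applies whatever the amount of randomness. So the exponent of SO-PGD cannot be improved in the generality in which its analysis holds. Allowing constraint violations does not help: the lower bounds apply to the larger of the regret and the net cumulative violation.

For $B\ge T$ and $\rho\ge1$, the lower bound needs only an adversary that sees past actions, which is the model of Hutchinson et al. (2024). It follows that the factor $\sqrt d$ separating their two algorithms cannot be removed by a better analysis, or by a better choice of the $2d$ candidates.

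To our knowledge, these are the first lower bounds for this problem that grow polynomially faster than $\sqrt T$, and the first that quantify the randomness it requires.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(r)$ for the closed ball of radius $r$ about the origin, and $\|x\|_M=\sqrt{x^\top Mx}$. The list $(x_1,\dots,x_{t-1})$ is denoted $x_{<t}$, and $x_{\le t}$ is defined similarly. Shannon entropy in bits is denoted $\operatorname{Ent}$. Sums over $t$ run from $1$ to $T$ unless indicated.

## 2 Safe OCO with Limited Randomness: Problem Formulation

At step $t$, the algorithm picks $x_t$ in a known set $\mathcal X\subset\mathbb R^d$ and the adversary picks a cost $f_t$. The algorithm then observes the function $f_t$ and the measurement $y_t=Ax_t+w_t$. The matrix $A\in\mathbb R^{m\times d}$, with rows $a_i^\top$, is unknown. The safe set and the regret are

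$$\mathcal X^s=\{x\in\mathcal X:Ax\le\mathbf 1\},\qquad R(T)=\sum_t f_t(x_t)-\min_{x\in\mathcal X^s}\sum_t f_t(x).$$

A run is *safe* if $x_t\in\mathcal X^s$ for all $t$.

**Definition 1 (Adversaries).** An *action-only* adversary chooses $f_t$ from $x_{<t}$. An *adaptive* adversary chooses it from $(x_{<t},y_{<t})$. A *reactive* adversary may also use $x_t$.

**Definition 2 (Randomness Budget).** An algorithm has *budget $B$* if it has the following form. At step $t$ it draws a symbol $j_t$ from a finitely supported distribution $q_t$, determined by its earlier symbols and observations. The action $x_t$ is a function of $j_{\le t}$ and the earlier observations. Along every history, $\sum_t\operatorname{Ent}(q_t)\le B$.

A deterministic algorithm has budget $0$, and an algorithm with a seed of $B$ fair bits has budget $B$. Drawing one of $M$ candidates at every step requires a budget of at most $T\log_2M$.

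### 2.1 Model Assumptions

**Assumption 1 (Cost Functions).** Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le1$ on $\mathcal X$.

**Assumption 2 (Boundedness and Baseline).** The set $\mathcal X$ is convex and compact, $0\in\mathcal X\subseteq\mathbb B(1)$, and $\|a_i\|\le S$ for all $i$.

**Assumption 3 (Sub-Gaussian Noise).** Given all earlier steps, $x_t$ and $f_t$, each coordinate of $w_t$ is centered and $\rho$-sub-Gaussian.

These are the assumptions of Chaudhary and Kalathil (2022) after a change of units. We move their baseline action to the origin, rescale actions and costs, and divide each constraint by its slack at the baseline. In their notation, $\rho=R/\Delta^s$ and $S=2LL_A/\Delta^s$, and regret is measured in units of $2LG$. They reveal only $f_t(x_t)$ and $\nabla f_t(x_t)$. Our lower bounds hold with $f_t$ fully revealed, and hence also under their feedback.

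Throughout, $d\ge2$, $S\ge3$ and $\rho\ge d^{-1/2}$. The algorithm knows these parameters and $T$. Define

$$\Gamma(B)=\min\Big\{T,\ (\rho dT)^{2/3},\ \rho d\sqrt T+\frac{\rho d^{3/2}T}{\sqrt B}\Big\},$$

where the last entry is infinite if $B=0$. Note that $\sqrt T\le\Gamma(B)\le T$.

## 3 Construction of the Hard Instance

Fix an algorithm and a convex compact set with $\mathbb B(3/4)\subseteq\mathcal X\subseteq\mathbb B(1)$. The set may be a polytope. We treat three cases together, each with its own entropy parameter $H$.

| Case | Algorithm | Adversary | Information $\mathcal H_t$ used for $f_t$ | $H$ |
|---|---|---|---|---|
| (i) | any randomized algorithm | reactive | $\sigma(x_{\le t})$ | $0$ |
| (ii) | budget $B$ | adaptive | $\sigma(x_{<t},y_{<t})$ | $B$ |
| (iii) | budget $B$ | action-only | $\sigma(x_{<t})$ | $B+7T$ |

In case (iii) we assume $\rho\ge1$. Set

$$\Gamma=\Gamma(H),\qquad k=d-1,\qquad c_0=10^{-8},\qquad \alpha=\frac{c_0\Gamma}{T},\qquad s^2=\frac1{800k}.$$

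We have not optimized the constants. The construction has three parts: a random constraint, a prediction of the next action, and a cost built from the prediction.

### 3.1 The Unknown Constraint

Write $x=(u,z)\in\mathbb R^k\times\mathbb R$ and $x_t=(u_t,z_t)$. There is one constraint, $a^\top x\le1$, where

$$a=(\theta,2),\qquad\theta\sim\mathcal N\big(0,(\alpha^2/k)I\big).$$

The measurement is a Gaussian measurement rounded without bias to the grid $\rho\mathbb Z$:

$$Y_t=a^\top x_t+g_t,\qquad y_t=\rho\lfloor Y_t/\rho+\zeta_t\rfloor .$$

Here the variables $g_t\sim\mathcal N(0,\rho^2/4)$ and $\zeta_t\sim\mathrm{Unif}[0,1)$ are all independent. Probabilities in Sections 3.1–3.3 and 4 include the draw of $\theta$. A single value of $\theta$ is fixed at the end of the proof.

**Lemma 1.** For every $\theta$, the noise $w_t=y_t-a^\top x_t$ satisfies Assumption 3. Moreover, $\operatorname{Ent}(y_t)$ is finite, and it is at most $7$ if $\rho\ge1$.

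### 3.2 Prediction of the Next Action

Let $p_t$ be the conditional law of $u_t$ given $\mathcal H_t$, and let

$$h_t=\operatorname{Ent}(p_t),\qquad\nu_t=\mathbb E\big[\|u_t\|^2\mid\mathcal H_t\big].$$

The rule for computing $p_t$ depends on the algorithm and on the rules for $f_1,\dots,f_{t-1}$, so we may use it to define $f_t$. It does not use the realized value of $\theta$. In case (i), $p_t$ is a point mass. In the other cases it is discrete, since there are only countably many histories.

**Lemma 2.** In each of the three cases, $\mathbb E\sum_th_t\le H$.

### 3.3 The Cost Functions

We need a convex function that is large at the likely actions and small at a typical comparator. For a discrete distribution $p$ on the unit ball of $\mathbb R^k$, define

$$\varphi_p(u)=s^2\ln\sum_vp(v)\exp\Big(\frac{v^\top u-\|v\|^2/2}{s^2}\Big).$$

Up to the factor $s^2$, this is the log-likelihood ratio of a Gaussian mixture to $\mathcal N(0,s^2I)$. The calculation behind the next lemma is the standard one for bounding Gaussian selection bias by entropy; see Russo and Zou (2016).

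**Lemma 3.** The function $\varphi_p$ is convex, differentiable and $1$-Lipschitz. If $\xi\sim\mathcal N(0,I_k)$, then

$$\varphi_p(0)\le0,\qquad\mathbb E\,\varphi_p(-s\xi)\le0,\qquad\sum_vp(v)\varphi_p(v)\ge\frac12\sum_vp(v)\|v\|^2-s^2\operatorname{Ent}(p).$$

The adversary uses this function only when the action is sufficiently predictable:

$$\phi_t=\begin{cases}\varphi_{p_t}&\text{if }s^2h_t\le\nu_t/4,\\0&\text{otherwise,}\end{cases}\qquad\qquad f_t(u,z)=\frac{\phi_t(u)-2z}{3}.\tag{1}$$

Since $\|\nabla f_t\|\le\sqrt5/3$, Assumption 1 holds. The term $-2z$ rewards actions near the boundary of the safe set, and $\phi_t$ charges for predictable displacement along it.

### 3.4 Main Result

**Theorem 1 (Lower bound).** There is a universal constant $c>0$ with the following property. Let $T\ge1/c$ and $\mathbb B(3/4)\subseteq\mathcal X\subseteq\mathbb B(1)$, and consider an algorithm in one of the cases (i)–(iii). Then there is an instance with one constraint, satisfying Assumptions 1–3 and with an adversary of the stated type, on which

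$$3R(T)+\sum_t(a^\top x_t-1)\ \ge\ c\,\Gamma(H)$$

with probability greater than $1/3$. In particular, with probability greater than $1/3$, either the run is unsafe or $R(T)\ge c\,\Gamma(H)/3$.

The result extends to any $m$ by adding zero rows with zero noise. It is matched by the following upper bounds, where

$$\Lambda=\ln\big(2m(1+TS^2)/\delta\big).$$

**Theorem 2 (Upper bounds).** Let Assumptions 1–3 hold and let $\delta\in(0,1)$. There is a universal constant $C$ such that:

(a) A deterministic algorithm, whose only cost feedback is $\nabla f_t(x_t)$, is safe and has $R(T)\le C\Lambda^{2/3}\Gamma(0)$ with probability at least $1-\delta$ against every reactive adversary.

(b) For every $B\ge0$, an algorithm with budget $B$ is safe and has $R(T)\le C\Lambda^{3/2}\Gamma(B)$ with probability at least $1-\delta$ against every adaptive adversary.

Thus, for $\delta\le1/3$, the best regret that can be guaranteed together with safety is $\tilde\Theta(\Gamma(B))$ against adaptive adversaries and $\tilde\Theta(\Gamma(0))$ against reactive ones.

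**Corollary 1.** Let $\rho=1$ and $T\ge\max\{d^5,1/c\}$. Suppose that an algorithm randomizes only by drawing one of at most $2d$ symbols per step. On some instance with an action-only adversary, with probability greater than $1/3$, it is unsafe or has regret $\Omega\big(d^{3/2}\sqrt{T/\ln d}\big)$.

The corollary applies to OSOCO with HedgeDescent, the efficient algorithm of Hutchinson et al. (2024). It concerns randomness, and says nothing about the running time needed for $d\sqrt T$ regret.

*Remark 1.* In case (i), and for deterministic algorithms in case (ii), we have $\phi_t(u)=u_t^\top u-\|u_t\|^2/2$. The costs are then affine, and the adversary only has to read or simulate the next action. Since $h_t=0$ with or without rounding, these two lower bounds also hold for i.i.d. Gaussian noise.

*Remark 2.* A budget is meaningful only if the measurements are visible to the adversary or have limited entropy. With hidden Gaussian noise, a deterministic algorithm could play the baseline once and use the measurement as a seed of unlimited length. Cases (ii) and (iii) cover these two possibilities.

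## 4 Regret Analysis

We first eliminate the last coordinate. For $u\in\mathbb R^k$, let

$$Q(u)=\sum_t\big[\phi_t(u_t)+\theta^\top u_t\big]-\sum_t\big[\phi_t(u)+\theta^\top u\big].$$

**Lemma 4.** If $\|\theta\|\le1$ and $\|u\|\le1/4$, then $3R(T)+\sum_t(a^\top x_t-1)\ge Q(u)$.

We measure the amount of exploration by $U$ and compare it with a threshold $N$:

$$U=\sum_t\|u_t\|^2,\qquad N=\min\{T,\ 2H/d+\Gamma\}.$$

If $U>N$, the comparator $u=0$ will suffice. If $U\le N$, we choose the comparator from the error that remains in the estimate of $\theta$.

Let $\mathcal G$ be the $\sigma$-field generated by $Y_{\le T}$, $\zeta_{\le T}$ and the algorithm's internal randomness. All actions and costs are $\mathcal G$-measurable.

**Lemma 5.** Given $\mathcal G$, the vector $\theta$ is Gaussian. Its conditional mean $\hat\theta$ and covariance $P\succ0$ satisfy

$$\operatorname{tr}P^{1/2}\ge\frac{\sqrt k\,\alpha}2\ \text{ on }\{U\le N\},\qquad\mathbb E\big[\|\hat\theta\|^2\mathbf 1\{U\le N\}\big]\le144c_0^2\alpha^2 .$$

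Define $\xi=P^{-1/2}(\theta-\hat\theta)$. This vector is standard Gaussian and independent of $\mathcal G$. The comparator $-s\xi$ therefore benefits from the true constraint while being independent of the entire cost sequence. Put $\bar u=\sum_tu_t$ and

$$\Psi(v)=\sum_t\phi_t(-sv)-\big(P^{1/2}\bar u+sT\hat\theta\big)^\top v .$$

Substituting $\theta=\hat\theta+P^{1/2}\xi$ gives

$$Q(-s\xi)=\underbrace{\sum_t\phi_t(u_t)}_{\text{Term I}}+\underbrace{\hat\theta^\top\bar u-\Psi(\xi)}_{\text{Term II}}+\underbrace{sT\,\xi^\top P^{1/2}\xi}_{\text{Term III}}.\tag{2}$$

### 4.1 Regret of Term I

Term I is the charge for exploration. The next result shows that each bit of entropy buys only $O(1/d)$ units of free exploration.

**Proposition 1.** With probability at least $0.94$,

$$\text{Term I}\ \ge\ \max\Big\{-32,\ \frac{U-H/d-516}{16}\Big\}.$$

### 4.2 Regret of Term II

The fluctuations of $\Psi(\xi)$ may be much larger than $\Gamma$, so concentration is not enough here. We use instead that $\Psi$ is convex and has nonpositive Gaussian mean, which controls its median.

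**Proposition 2.** With probability at least $0.48$, either $U>N$ or $\text{Term II}\ge-85c_0\alpha T$.

### 4.3 Regret of Term III

Term III is the comparator's gain from the part of $\theta$ that was not learned.

**Proposition 3.** With probability at least $0.98$, either $U>N$ or $\text{Term III}\ge10^{-4}\alpha T/60$.

Theorem 1 follows by combining the three propositions. All proofs are in the appendix.

## 5 Matching Algorithms

Both algorithms use regularized least squares. Let $\beta=1+\rho\sqrt{d\Lambda}$ and $K=8\beta^2d\Lambda$. Our assumptions give $\Lambda\le K\le32\rho^2d^2\Lambda^2$. Define

$$V_t=S^{-2}I+\sum_{r<t}x_rx_r^\top,\qquad\hat a_{i,t}=V_t^{-1}\sum_{r<t}y_{r,i}x_r,\qquad\omega_t(x)=2\beta\|x\|_{V_t^{-1}} .$$

The conservative set, the optimistic set and the scaling map are

$$\hat{\mathcal X}_t=\{x\in\mathcal X:\hat a_{i,t}^\top x+\omega_t(x)/2\le1\ \ \forall i\},$$

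$$\mathcal O_t=\{x\in\mathcal X:\hat a_{i,t}^\top x-\omega_t(x)/2\le1\ \ \forall i\},\qquad\gamma_t(x)=\frac{x}{1+\omega_t(x)}.$$

Both sets contain $0$, and $\hat{\mathcal X}_t$ is convex and compact. The following facts are standard.

**Lemma 6.**

(a) If $x\in\mathcal O_t$, then $\gamma_t(x)\in\hat{\mathcal X}_t$ and $\|x-\gamma_t(x)\|\le\omega_t(\gamma_t(x))=\omega_t(x)/(1+\omega_t(x))$.

(b) Every action sequence satisfies $\sum_t\min\{1,\omega_t(x_t)^2\}\le K$.

(c) With probability at least $1-\delta/2$, we have $\hat{\mathcal X}_t\subseteq\mathcal X^s\subseteq\mathcal O_t$ for all $t\le T$.

### 5.1 A Deterministic Algorithm

We keep the two phases of SO-PGD and replace its random perturbations by greedy exploration.

> **Algorithm 1.** Let $T_0=\min\{T,\lceil(KT^2)^{1/3}\rceil\}$.
> 1. For $t\le T_0$, play a maximizer of $\omega_t$ over $\hat{\mathcal X}_t$.
> 2. For $t>T_0$, run projected gradient descent on $\hat{\mathcal X}_{T_0+1}$, starting at $0$ with step size $1/\sqrt T$.

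**Proposition 4.** On the event of Lemma 6(c), Algorithm 1 is safe and $R(T)\le3(KT^2)^{1/3}+\sqrt T+2$.

Unlike the bound for SO-PGD, this bound has no constant that depends on the shape of the polytope, and it holds for every $T$.

### 5.2 An Algorithm with a Given Budget

By convexity, playing the mean of a distribution costs no more in expectation than sampling from it. So we sample only when a sample would be informative, in the spirit of selective sampling (Cesa-Bianchi et al., 2009).

Let $\mathcal V$ be a maximal $1/(ST)$-separated subset of $\mathcal X$ containing $0$. A volume comparison gives $|\mathcal V|\le(3ST)^d\le e^{d\Lambda}$.

> **Algorithm 2.** The input is an integer $n\ge1$. Let $\eta=\sqrt{2d\Lambda/T}$. At step $t$:
> 1. On $\mathcal V_t=\mathcal V\cap\mathcal O_1\cap\dots\cap\mathcal O_t$, form the distribution $\pi_t(v)\propto\exp\big(-\eta\sum_{r<t}f_r(v)\big)$.
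> 2. Compute $e_t=\sum_v\pi_t(v)\,\omega_t(\gamma_t(v))^2$.
> 3. If $e_t>4K/n$ and fewer than $n$ draws have been made, draw $v\sim\pi_t$ and play $\gamma_t(v)$. Otherwise play $\sum_v\pi_t(v)\gamma_t(v)$.

**Proposition 5.** Algorithm 2 has budget $nd\Lambda/\ln2$. Against every adaptive adversary, with probability at least $1-\delta$, it is safe and

$$R(T)\le2\sqrt{KT}+2T\sqrt{K/n}+2\sqrt{2d\Lambda T}+2 .$$

We do not claim that either algorithm runs in polynomial time.

## 6 Conclusion

We determined, up to logarithmic factors, how the regret of safe OCO with unknown linear constraints depends on the randomness of the algorithm. The exponent $2/3$ of SO-PGD is optimal when the adversary can see or simulate the current action. Reaching $d\sqrt T$ regret over long horizons takes about $d$ bits per step.

Two questions remain. Against action-only adversaries with $B\ll T$, our bounds do not match, because the noise may itself supply randomness. Our adversaries also adapt to the run, so the results do not determine how much randomness is needed when the costs are fixed in advance.

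## A Appendix

### A.1 Preliminaries

We use the following published results.

**Theorem 3 (Kwapień, 1994).** If $\xi$ is a standard Gaussian vector in $\mathbb R^k$ and $F:\mathbb R^k\to\mathbb R$ is convex and Lipschitz, then the median of $F(\xi)$ is at most its mean. Hence $\mathbb P(F(\xi)\le\mathbb EF(\xi))\ge1/2$.

**Theorem 4 (Abbasi-Yadkori et al., 2011, Theorem 2).** Let $y_t=a^\top x_t+w_t$ be scalar observations, where $\|a\|\le S$, $x_t$ is predictable, and $w_t$ is conditionally $\rho$-sub-Gaussian. For $\lambda>0$, let $V_t=\lambda I+\sum_{r<t}x_rx_r^\top$ and $\hat a_t=V_t^{-1}\sum_{r<t}y_rx_r$. With probability at least $1-\delta'$, for all $t$,

$$\|\hat a_t-a\|_{V_t}\le\rho\sqrt{\ln\frac{\det V_t}{\det V_1}+2\ln\frac1{\delta'}}+\sqrt\lambda\,S.$$

We also use one elementary fact repeatedly. If $(Z_t)$ is adapted and $\mathbb E[e^{Z_t}\mid\text{past}]\le1$, then iterated conditioning and Markov's inequality give

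$$\mathbb P\Big(\sum_tZ_t>r\Big)\le e^{-r}.\tag{3}$$

### A.2 Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Given $Y_t$ and the past, $y_t-Y_t$ is centered and lies in an interval of length $\rho$. By Hoeffding's lemma and the Gaussian moment generating function, the conditional expectation of $e^{\lambda w_t}$ is at most $e^{\lambda^2\rho^2/8}e^{\lambda^2\rho^2/8}\le e^{\lambda^2\rho^2/2}$.

Next, compare the law of $y_t/\rho$ with the distribution $2^{-|j|}/3$ on $\mathbb Z$. Gibbs' inequality gives $\operatorname{Ent}(y_t)\le\log_23+\mathbb E|y_t|/\rho$. Also, $\mathbb E|y_t|\le\mathbb E\|a\|+\rho/2+\rho\le3+3\rho/2$. Both entropy claims follow. ∎

*Proof of Lemma 2.* In case (i), $h_t=0$. In the other cases the adversary is deterministic, so by induction $x_t$ and $f_t$ are functions of $(j_{\le t},y_{<t})$. The conditional law of $j_t$ given $(j_{<t},y_{<t})$ is $q_t$. By the chain rule, and because conditioning reduces entropy,

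$$\operatorname{Ent}(x_{\le T},y_{\le T})\le\operatorname{Ent}(j_{\le T},y_{\le T})\le B+\sum_t\operatorname{Ent}(y_t\mid j_{\le t},y_{<t})\le B+\sum_t\operatorname{Ent}(y_t\mid x_{\le t},y_{<t}).\tag{4}$$

The last sum is finite by Lemma 1. Expanding the left side of (4) by the chain rule and cancelling this sum gives

$$\sum_t\operatorname{Ent}(x_t\mid x_{<t},y_{<t})\le B.$$

If $\rho\ge1$, then (4) and Lemma 1 also give

$$\sum_t\operatorname{Ent}(x_t\mid x_{<t})=\operatorname{Ent}(x_{\le T})\le B+7T.$$

Since $\mathbb Eh_t=\operatorname{Ent}(u_t\mid\mathcal H_t)\le\operatorname{Ent}(x_t\mid\mathcal H_t)$, these two bounds prove cases (ii) and (iii). ∎

### A.3 Proof of Lemma 3 and Lemma 4

*Proof of Lemma 3.* The function $\varphi_p$ is a log-sum-exp of affine functions with bounded coefficients, so it is convex and differentiable. Its gradient is a weighted average of the atoms of $p$ and has norm at most $1$.

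At $u=0$ every exponent is nonpositive, so $\varphi_p(0)\le0$. Next,

$$\mathbb E\,e^{\varphi_p(-s\xi)/s^2}=\sum_vp(v)\,\mathbb E\,e^{-v^\top\xi/s-\|v\|^2/(2s^2)}=1,$$

and Jensen's inequality gives $\mathbb E\varphi_p(-s\xi)\le0$.

Finally, at an atom $v$, keeping only the term indexed by $v$ gives $\varphi_p(v)\ge\|v\|^2/2-s^2\ln(1/p(v))$. Average over $v$, and note that entropy in nats is at most entropy in bits. ∎

*Proof of Lemma 4.* The point $x=(u,(1-\theta^\top u)/2)$ has $a^\top x=1$ and $\|x\|^2\le1/16+25/64<9/16$. Hence $x\in\mathcal X^s$. By (1), every $x'=(u',z')$ satisfies $3f_t(x')=\phi_t(u')+\theta^\top u'-a^\top x'$. Therefore

$$3R(T)\ge3\sum_t\big(f_t(x_t)-f_t(x)\big)=Q(u)-\sum_t(a^\top x_t-1).\qquad∎$$

### A.4 Proof of Lemma 5

Represent the algorithm's randomization by a random element $\Omega$ that is independent of $\theta$ and of all $g_t,\zeta_t$. Let $\mathcal G_t=\sigma(\Omega,\zeta_{\le T},Y_{\le t})$, so that $\mathcal G=\mathcal G_T$. The adversary does not use $\theta$, so $x_t$ is $\mathcal G_{t-1}$-measurable.

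Given $(\Omega,\zeta_{\le T})$, the likelihood of $Y_{\le t}$ is proportional to

$$\prod_{r\le t}\exp\big(-2(Y_r-2z_r-\theta^\top u_r)^2/\rho^2\big).$$

By Bayes' rule, the law of $\theta$ given $\mathcal G_t$ is $\mathcal N(\hat\theta_t,P_t)$, where

$$P_t^{-1}=\frac k{\alpha^2}I+\frac4{\rho^2}\sum_{r\le t}u_ru_r^\top .$$

We claim that

$$\Gamma^2N\le9(\rho dT)^2.\tag{5}$$

If $H\ge dT$, then $\Gamma\le2\rho d\sqrt T$, and (5) follows from $N\le T$. If $0<H<dT$, then $\Gamma\le2\rho d^{3/2}T/\sqrt H$, so $2\Gamma^2H/d\le8(\rho dT)^2$. The last inequality also holds for $H=0$. Adding $\Gamma^3\le(\rho dT)^2$ proves (5).

Let $U_t=\sum_{r\le t}\|u_r\|^2$ and $\kappa=144c_0^2$. By (5) and $k\ge d/2$, we have $4N\alpha^2/(\rho^2k^2)\le\kappa$. So, whenever $U_t\le N$, the average eigenvalue of $P_t^{-1}$ is at most $(1+\kappa)k/\alpha^2$. Jensen's inequality for $x^{-1}$ and $x^{-1/2}$ then gives

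$$\operatorname{tr}P_t\ge\frac{\alpha^2}{1+\kappa},\qquad\operatorname{tr}P_t^{1/2}\ge\frac{\sqrt k\,\alpha}{\sqrt{1+\kappa}}\ge\frac{\sqrt k\,\alpha}2 .\tag{6}$$

Taking $t=T$ proves the first claim.

For the second, let $\tau=\max\{0\le t\le T:U_t\le N\}$. Since $U_{t+1}$ is $\mathcal G_t$-measurable for $t<T$, the event $\{\tau=t\}$ belongs to $\mathcal G_t$. Multiply the identity

$$\mathbb E\big[\|\theta\|^2\mid\mathcal G_t\big]=\|\hat\theta_t\|^2+\operatorname{tr}P_t$$

by $\mathbf 1\{\tau=t\}$, take expectations, and sum over $0\le t\le T$. This gives $\alpha^2=\mathbb E\|\hat\theta_\tau\|^2+\mathbb E\operatorname{tr}P_\tau$. By (6), $\mathbb E\|\hat\theta_\tau\|^2\le\kappa\alpha^2$. On $\{U\le N\}$ we have $\tau=T$, which finishes the proof. ∎

### A.5 Proof of Proposition 1

Write $\Phi=\sum_t\phi_t(u_t)$, $\mu_t=\mathbb E[\phi_t(u_t)\mid\mathcal H_t]$ and $M=\sum_t\mu_t$.

In the first case of (1), Lemma 3 gives $\mu_t\ge\nu_t/2-s^2h_t\ge\nu_t/4$. Since $\phi_t$ is $1$-Lipschitz,

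$$\operatorname{Var}(\phi_t(u_t)\mid\mathcal H_t)\le\mathbb E\big[(\phi_t(u_t)-\phi_t(0))^2\mid\mathcal H_t\big]\le\nu_t.$$

In the second case of (1), the mean and variance are zero and $\nu_t<4s^2h_t$. In both cases, therefore,

$$\mu_t\ge0,\qquad\operatorname{Var}(\phi_t(u_t)\mid\mathcal H_t)\le4\mu_t,\qquad\nu_t\le4\mu_t+4s^2h_t.\tag{7}$$

The $\sigma$-fields $\mathcal H_t$ increase, and $u_{<t}$ is $\mathcal H_t$-measurable. We can thus apply (3) with $\mathcal H_t$ as the past. Note that $e^{-4}<0.02$. Each of the following three bounds fails with probability at most $0.02$.

1. We have $|\mu_t-\phi_t(u_t)|\le2$, and $e^x\le1+x+x^2$ for $|x|\le1$. By (7), $\mathbb E[e^{(\mu_t-\phi_t(u_t))/8}\mid\mathcal H_t]\le e^{\mu_t/16}$. So (3) gives $(M-\Phi)/8-M/16\le4$, that is, $\Phi\ge M/2-32$.
2. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E[e^{\|u_t\|^2}\mid\mathcal H_t]\le e^{2\nu_t}$. So (3) gives $U\le2\sum_t\nu_t+4$.
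3. Lemma 2 and Markov's inequality give $\sum_th_t\le50H$.

Suppose all three hold. Then $\Phi\ge-32$, because $M\ge0$. Also $400s^2=1/(2k)\le1/d$, so (7) gives

$$U\le8M+400s^2H+4\le16\Phi+H/d+516 .\qquad∎$$

### A.6 Proof of Proposition 2 and Proposition 3

*Proof of Proposition 2.* Condition on $\mathcal G$. Then $\Psi$ is a fixed convex Lipschitz function and $\xi$ is standard Gaussian. The linear part of $\Psi(\xi)$ has mean zero, and each $\phi_t(-s\xi)$ has nonpositive mean by Lemma 3. Theorem 3 gives $\mathbb P(\Psi(\xi)\le0)\ge1/2$.

By Lemma 5 and Markov's inequality,

$$\mathbb P\big(U\le N,\ \|\hat\theta\|>85c_0\alpha\big)\le144/85^2<0.02.$$

The claim follows because $\|\bar u\|\le T$. ∎

*Proof of Proposition 3.* Condition on $\mathcal G$. Let $W=P^{1/2}/\operatorname{tr}P^{1/2}$, whose eigenvalues $\lambda_i$ are positive and sum to $1$. For $\epsilon>0$,

$$\mathbb P(\xi^\top W\xi\le\epsilon)\le e^{1/2}\,\mathbb Ee^{-\xi^\top W\xi/(2\epsilon)}=e^{1/2}\prod_i(1+\lambda_i/\epsilon)^{-1/2}\le e^{1/2}(1+1/\epsilon)^{-1/2}\le\sqrt{e\epsilon}.$$

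For $\epsilon=10^{-4}$ this is less than $0.02$. On $\{U\le N\}$, Lemma 5 gives $s\operatorname{tr}P^{1/2}\ge\alpha/(2\sqrt{800})\ge\alpha/60$, which proves the claim. ∎

### A.7 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Since $\Gamma\ge\sqrt T$, a sufficiently small $c$ ensures that $\Gamma\ge10^{16}$.

By Markov's inequality, each of the bounds $\|\theta\|^2\le50\alpha^2$ and $\|\xi\|^2\le50k$ fails with probability at most $0.02$. Let $\mathcal E$ be the event that these two bounds and the conclusions of Propositions 1–3 all hold. Then

$$\mathbb P(\mathcal E)\ge1-0.04-0.06-0.52-0.02=0.36.$$

On $\mathcal E$ we have $\|\theta\|\le1$ and $\|s\xi\|\le1/4$. So Lemma 4 applies with $u=0$ and with $u=-s\xi$.

Suppose that $\mathcal E$ holds and $U>N$. Since $U\le T$, we must have $N=2H/d+\Gamma$. Hence $H/d+516\le U/2$, and Proposition 1 gives $\text{Term I}\ge U/32$. Using $\phi_t(0)\le0$ and $\|\bar u\|\le\sqrt{TU}$,

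$$Q(0)\ge\frac U{32}-\|\theta\|\sqrt{TU}\ge\frac U{64}-16T\|\theta\|^2\ge\frac\Gamma{64}-800c_0^2\Gamma\ge\frac\Gamma{100}.$$

The third step uses $T\alpha^2=c_0^2\Gamma^2/T\le c_0^2\Gamma$.

Suppose instead that $\mathcal E$ holds and $U\le N$. By (2), Propositions 1–3 and $\alpha T=c_0\Gamma$,

$$Q(-s\xi)\ge-32+\Big(\frac{10^{-4}}{60}-85c_0\Big)c_0\Gamma\ge8\cdot10^{-15}\,\Gamma-32\ge4\cdot10^{-15}\,\Gamma .$$

Thus, with probability at least $0.36$, we have $\|\theta\|\le1$ and the inequality of the theorem holds. By averaging, there is a fixed $\theta$ with $\|\theta\|\le1$ for which the inequality has probability greater than $1/3$. For this $\theta$, $\|a\|\le\sqrt5\le S$. Together with Lemma 1 and (1), this verifies Assumptions 1–3.

Finally, on a safe run $\sum_t(a^\top x_t-1)\le0$, which gives the last claim. ∎

*Proof of Corollary 1.* Apply case (iii) with $B=T\log_2(2d)$, so that $H=O(T\ln d)$. For $T\ge d^5$, both $T$ and $(dT)^{2/3}$ are at least $d^{3/2}\sqrt T$. Hence $\Gamma(H)=\Omega\big(d^{3/2}\sqrt{T/\ln d}\big)$. ∎

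### A.8 Proof of Lemma 6

(a) If $x\in\mathcal O_t$, then $\hat a_{i,t}^\top x+\omega_t(x)/2\le1+\omega_t(x)$. The left side is positively homogeneous in $x$. Also $\gamma_t(x)\in\mathcal X$, because $\mathcal X$ is convex and contains $0$. Hence $\gamma_t(x)\in\hat{\mathcal X}_t$. The distance bound follows from $\|x\|\le1$.

(b) We have $\det V_{t+1}=(1+\|x_t\|^2_{V_t^{-1}})\det V_t$ and $\det V_{T+1}/\det V_1\le(1+TS^2)^d$. Since $2\beta\ge1$ and $\min\{1,x\}\le2\ln(1+x)$ for $x\ge0$,

$$\sum_t\min\{1,\omega_t(x_t)^2\}\le4\beta^2\sum_t\min\{1,\|x_t\|_{V_t^{-1}}^2\}\le8\beta^2d\ln(1+TS^2)\le K.$$

(c) Apply Theorem 4 to each row with $\lambda=S^{-2}$ and $\delta'=\delta/(2m)$. As $d\ge2$, the resulting radius is at most $\beta$. By a union bound and Cauchy–Schwarz, with probability at least $1-\delta/2$,

$$|(\hat a_{i,t}-a_i)^\top x|\le\omega_t(x)/2\quad\text{for all }i,\ x\text{ and }t\le T.$$

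Both inclusions follow. ∎

### A.9 Proof of Proposition 4

Every action lies in a conservative set, so the run is safe. The first phase contributes at most $2T_0$ to the regret. This proves the bound if $T_0=T$, so assume $T_0<T$.

Let $x^\star$ be a best safe action in hindsight. Put $\hat x=\gamma_{T_0+1}(x^\star)\in\hat{\mathcal X}_{T_0+1}$ and $\epsilon=\omega_{T_0+1}(\hat x)$. The quantity $\omega_t(x^\star)$ is nonincreasing in $t$, and $\gamma_t(x^\star)\in\hat{\mathcal X}_t$. So, for every $t\le T_0$, the choice of $x_t$ gives

$$\epsilon\le\frac{\omega_t(x^\star)}{1+\omega_t(x^\star)}=\omega_t(\gamma_t(x^\star))\le\min\{1,\omega_t(x_t)\}.$$

Squaring, summing and using Lemma 6(b) yields $T_0\epsilon^2\le K$. By Lemma 6(a), replacing $x^\star$ by $\hat x$ in the second phase therefore costs at most $T\sqrt{K/T_0}\le(KT^2)^{1/3}$.

For $t>T_0$, convexity and nonexpansiveness of the projection give

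$$f_t(x_t)-f_t(\hat x)\le\frac{\sqrt T}2\big(\|x_t-\hat x\|^2-\|x_{t+1}-\hat x\|^2\big)+\frac1{2\sqrt T}.$$

These terms sum to at most $\sqrt T$. Adding the three contributions proves the claim. The argument holds for every realized cost sequence. ∎

### A.10 Proof of Proposition 5

There are at most $n$ draws, each from at most $e^{d\Lambda}$ points. This gives the budget. By Lemma 6(a) and convexity, $x_t\in\hat{\mathcal X}_t$, so the run is safe on the event of Lemma 6(c). Let $D$ be the set of steps at which a draw is made.

*The limit on draws is not reached.* At a step in $D$, the variable $\omega_t(x_t)^2$ lies in $[0,1]$ and has conditional mean $e_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we can apply (3) to

$$Z_t=\mathbf 1\{t\in D\}\big(e_t/2-\omega_t(x_t)^2\big).$$

Together with Lemma 6(b), this shows that with probability at least $1-\delta/4$,

$$\sum_{t\in D}e_t\le2K+2\ln(4/\delta)\le4K .$$

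Each term exceeds $4K/n$, so $|D|<n$. Hence $e_t\le4K/n$ at every step outside $D$. By Cauchy–Schwarz,

$$\sum_t\sqrt{e_t}\le2\sqrt{KT}+2T\sqrt{K/n}.\tag{8}$$

*Comparison with the weights.* Outside $D$, convexity gives $f_t(x_t)\le\sum_v\pi_t(v)f_t(\gamma_t(v))$. At a step in $D$, the two sides have the same conditional mean, because an adaptive adversary chooses $f_t$ without seeing the draw. The range of $f_t$ on $\mathcal X$ has length at most $2$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,

$$\sum_tf_t(x_t)\le\sum_t\sum_v\pi_t(v)f_t(\gamma_t(v))+\sqrt{2T\ln(4/\delta)}.$$

Lemma 6(a) and Jensen's inequality give $\sum_v\pi_t(v)\|v-\gamma_t(v)\|\le\sqrt{e_t}$. Therefore

$$\sum_tf_t(x_t)\le\sum_t\sum_v\pi_t(v)f_t(v)+\sum_t\sqrt{e_t}+\sqrt{2d\Lambda T}.\tag{9}$$

*Regret of the weights.* Let $x^\star$ be a best safe action, and choose $v^\star\in\mathcal V$ within $1/(ST)$ of $(1-1/T)x^\star$. Then $v^\star\in\mathcal X^s$ and $\|v^\star-x^\star\|\le2/T$. On the event of Lemma 6(c), $v^\star\in\mathcal V_t$ for all $t$.

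Let $W_t=\sum_{v\in\mathcal V_t}\exp(-\eta\sum_{r<t}f_r(v))$, with $\mathcal V_{T+1}=\mathcal V_T$. The sets $\mathcal V_t$ decrease, so Hoeffding's lemma gives

$$\ln(W_{t+1}/W_t)\le-\eta\sum_v\pi_t(v)f_t(v)+\eta^2/2.$$

Also, $W_1\le e^{d\Lambda}$ and $W_{T+1}\ge\exp(-\eta\sum_tf_t(v^\star))$. Summing over $t$ yields

$$\sum_t\sum_v\pi_t(v)f_t(v)\le\sum_tf_t(v^\star)+\sqrt{2d\Lambda T}\le\sum_tf_t(x^\star)+2+\sqrt{2d\Lambda T}.\tag{10}$$

Combining (8)–(10) proves the regret bound. The total failure probability is at most $\delta$. ∎

### A.11 Proof of Theorem 2

Part (a) follows from Proposition 4, the bound $K\le32\rho^2d^2\Lambda^2$, and the trivial bound $R(T)\le2T$.

For part (b), use Algorithm 1 if $\Gamma(B)=\Gamma(0)$. Otherwise $\Gamma(B)=\rho d\sqrt T+\rho d^{3/2}T/\sqrt B$. In that case let $n=\lfloor B\ln2/(d\Lambda)\rfloor$.

If $n=0$, then $B<2d\Lambda$, so $\Gamma(B)\ge T/\sqrt{2\Lambda}$. Always playing the baseline is then safe and has regret at most $2T\le3\sqrt\Lambda\,\Gamma(B)$.

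If $n\ge1$, then $n\ge B/(3d\Lambda)$ and Algorithm 2 has budget at most $B$. By Proposition 5 and $\rho\ge d^{-1/2}$, with probability at least $1-\delta$ it is safe and

$$R(T)=O\Big(\Lambda\,\rho d\sqrt T+\Lambda^{3/2}\,\frac{\rho d^{3/2}T}{\sqrt B}\Big)=O\big(\Lambda^{3/2}\Gamma(B)\big).\qquad∎$$
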